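# Yield thresholds of Gaussian basis pursuit in the perfect recovery phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where basis pursuit recovers a sparse signal exactly, a force applied to one variable has no effect until it reaches a threshold. We determine this threshold for noiseless Gaussian measurements, with the numbers of variables $N$, measurements $M$ and nonzero entries $K$ growing in proportion. Inside the recovery phase it is of order $\sqrt N$ and, to leading order, the same for every variable. For forces on a fixed number of variables, the yield surface is a sphere with corrections of order one. In the limit these consist of an explicit deterministic term and an explicit Gaussian field. Close to the transition, the product of the upward and downward thresholds is asymptotically the same at every nonzero entry. Up to a known constant, this product counts the measurements that the given sample has to spare, provided their number lies between $\log^2N$ and $o(N)$. The proofs rest on a zero-temperature cavity step that needs no Hessian.

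## I. Introduction

A sparse vector can be reconstructed from few linear measurements by minimizing the $\ell_1$ norm, a procedure known as basis pursuit. For Gaussian measurements, success and failure are separated by the Donoho–Tanner boundary [3]. The transition takes place within $O(\sqrt N)$ measurements [4], and its location in a given sample has Gaussian fluctuations on that scale [5].

Ramezanali, Mitra and Sengupta [1,2] distinguish the two phases by the response of a variable to a force applied to it. The average local susceptibility is positive in the error-prone phase and zero in the recovery phase. In Sec. V of [1] they observe numerically that, in the recovery phase, the response stays zero up to a large force. They do not compute that force.

The susceptibility is zero throughout the recovery phase, so it cannot tell a comfortable success from a narrow one. We therefore ask: *how large is the threshold force, how does it vary between variables, and what does it say about the distance of a given sample from failure?*

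We answer these questions for noiseless Gaussian measurements in the proportional limit. The thresholds are read off from slices of a low-dimensional random shadow of a random polytope. Such shadows are nearly round by the Dvoretzky–Milman theorem [6]. Their radius is the least $\ell_1$ norm needed to interpolate pure noise, a problem analyzed in [7,8] and accessible to Gordon's comparison method [9,10]. These tools give the leading order of the threshold.

The finer results need two further ingredients. The first is a central limit theorem for the shape of the shadow. For projections of the cube, a central limit theorem for the volume is known [11]. There the support function is a sum of independent terms, whereas here it is the value of a linear program. The second ingredient is a description of the boundary to precision $o(N^{-1/2})$, far below its order-one fluctuations. Rigorous cavity arguments usually reach such precision by expanding a smooth, strongly convex cost [12], and basis pursuit has no such expansion.

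Section II sets up the problem and Sec. III states the results. Section IV derives them from three propositions, by removing first variables and then a constraint. The appendices prove the propositions.

## II. Formulation

Let $H$ be an $M\times N$ matrix with independent standard normal entries. Only its kernel matters, so the variance $1/M$ used in [1] gives the same problem. Let $x_0$ be a deterministic signal with support $T$ and signs $s_a$, $a\in T$. Throughout, $K=|T|$ satisfies $K/N\to\rho\in(0,1)$. For a force $f\in\mathbb R^N$, consider

$$\text{minimize }\ \|x\|_1-f\cdot x\quad\text{subject to}\quad Hx=Hx_0. \tag{1}$$

Put $I_a=\{s_a\}$ for $a\in T$ and $I_a=[-1,1]$ otherwise. By linear programming duality,

$$x_0\text{ solves (1)}\iff\text{some }g\in\operatorname{row}H\text{ has }g_a+f_a\in I_a\text{ for all }a. \tag{2}$$

**Thresholds.** Let $A$ be a set of $k$ variables, or nodes, and let $I_A=\prod_{a\in A}I_a$. The *yield region* $\mathcal Y_A\subset\mathbb R^A$ is the convex set of forces supported on $A$ for which $x_0$ solves (1). When it contains $0$, the threshold in a unit direction $\nu$ is

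$$f_A(\nu)=\max\{t:\ t\nu\in\mathcal Y_A\}.$$

For one node we write $f_a^\pm=f_{\{a\}}(\pm1)$. The plateau seen in [1] is the interval $[-f_a^-,f_a^+]$.

**Margin.** Let $\beta$ be the largest $b$ for which some $g\in\operatorname{row}H$ has $g_T=bs$ and $\|g_{T^c}\|_\infty\le1$. Define

$$S=K(\beta^2-1). \tag{3}$$

By (2), $x_0$ solves the unforced problem exactly when $S\ge0$. This is a rescaling of the dual certificate criterion of Fuchs [13].

**Mean field quantities.** Let $\phi$ be the standard normal density and $\Phi$ its upper tail. For $\rho<\alpha<1$, define $\tau>0$ and $\bar S$ by

$$2\Phi(\tau)=\frac{\alpha-\rho}{1-\rho},\qquad \bar S(\alpha,\rho)=2(1-\rho)\Big[\frac{\phi(\tau)}{\tau}-\Phi(\tau)\Big]-\rho. \tag{4}$$

One has $\partial_\alpha\bar S=\tau^{-2}$. The unique zero $\alpha_c$ of $\bar S$ is the Donoho–Tanner boundary; compare Eqs. (31)–(32) of [2]. We write $\tau_c$ for the value of $\tau$ there.

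**Conventions.** Fix a small $\epsilon>0$, and call $M$ *admissible* if $K+\epsilon N\le M\le(1-\epsilon)N$. Constants may depend on $\rho$, $\epsilon$ and the fixed number $k$. The Euclidean norm is $|\cdot|$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\eta Y$ w.o.p. for every $\eta>0$. Our estimates of this kind are uniform in $M$ and $A$. By a union bound they hold for all choices simultaneously.

## III. Yield Thresholds

The first result gives the size of the plateau.

**Theorem 1.** *W.o.p., for every admissible $M$,*
$$S=N\bar S(M/N,K/N)+O(N^{3/5}),$$
*and, if $S\ge0$, then $|f_a^\pm-\sqrt S|\le N^\epsilon$ for every node $a$.*

Thus $f_a^\pm/\sqrt N\to\bar S(\alpha,\rho)^{1/2}$ when $M/N\to\alpha\in(\alpha_c,1)$. This limit vanishes like $\tau_c^{-1}\sqrt{\alpha-\alpha_c}$ at the transition. For $\rho=0.2$, the value used in [1], Eq. (4) gives $\alpha_c\approx0.511$ and $\bar S(0.7,0.2)\approx0.46$.

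To describe the next order, let $p(u)=\mathbb P(|\xi|<\tau<|\xi'|)$, where $\xi,\xi'$ are jointly Gaussian standard normals with correlation $u$. The function $p$ is even and is positive on $(-1,1)$. For $\varrho\in[-1,1]$, define $q(\varrho)\in[-1,1]$ and $\mathcal C(\varrho)$ by

$$\int_0^{q(\varrho)}p(u)\,du=\varrho\int_0^1p(u)\,du,\qquad \mathcal C(\varrho)=\frac1{\tau^2}\int_0^\varrho q(u)\,du. \tag{5}$$

The support function of the box $I_A$ is
$$\ell_A(\nu)=\sum_{a\in A\cap T}s_a\nu_a+\sum_{a\in A\setminus T}|\nu_a|.$$

**Theorem 2.** *Let $M/N\to\alpha\in(\alpha_c,1)$ and put $\kappa=\rho/(\rho+\bar S(\alpha,\rho))$. Let $A$ be a deterministic set of $k$ nodes, with $k$ fixed. Then*
$$f_A(\nu)-\sqrt S-\ell_A(\nu)\ \Longrightarrow\ Z(\nu)$$
*in the space of continuous functions on the unit sphere of $\mathbb R^k$. The limit is the centered Gaussian field with*
$$\mathbb E\,Z(\nu)Z(\nu')=\frac{\mathcal C\big(\kappa+(1-\kappa)\,\nu\cdot\nu'\big)-2\,\mathcal C(\sqrt\kappa)+\mathcal C(1)}{1-\kappa}. \tag{6}$$

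Taking $\nu=\pm e_a$ gives the joint law of the thresholds of several nodes. Their random corrections consist of a shift common to the sample and an independent Gaussian pair for each node. The two members of a pair have covariance
$$\frac{\mathcal C(2\kappa-1)-\mathcal C(\kappa)}{1-\kappa}.$$
Since $\mathcal C$ is even and strictly increasing on $[0,1]$, this is negative for $\bar S<2\rho$, zero at $\bar S=2\rho$, and positive beyond.

As $\alpha\downarrow\alpha_c$, the covariance (6) tends to $\nu\cdot\nu'/\tau_c^2$, which describes a random translation. The next theorem shows that, close to the transition, the yield region is a translated box with rounded corners.

**Theorem 3.** *Fix $k$. W.o.p. the following holds for every admissible $M$ with $0\le S\le N^{1/50}$ and every set $A$ of $k$ nodes. There is a vector of cavity fields $\gamma\in\mathbb R^A$ such that, with*
$$Q(f)=\operatorname{dist}(\gamma+f,I_A)^2-\operatorname{dist}(\gamma,I_A)^2,$$
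*one has*
$$\{Q\le S-N^{-1/20}\}\subset\mathcal Y_A\subset\{Q\le S+N^{-1/20}\}. \tag{7}$$
*For the same $M$ and every $a\in T$,*
$$|f_a^+f_a^--S|\le N^{-1/20}. \tag{8}$$

Equation (8) is the intersecting chords theorem. The plateaus of different nonzero entries behave as chords of one ball through one point, and $S$ is the magnitude of the power of that point.

Finally, let the rows of $H$ arrive one at a time, as in sequential compressed sensing [14]. Let $M^*$ be the first $M$ at which $x_0$ solves the unforced problem.

**Theorem 4.** *Let $\eta_N\to0$ be deterministic. Then*
$$\frac{\tau_c^2\,f_a^+f_a^-}{M-M^*}\longrightarrow1$$
*in probability, uniformly over $a\in T$ and over all $M$ with $\log^2N\le M-M^*\le\eta_NN$.*

Since $M^*$ fluctuates by order $\sqrt N$ [5], the phase diagram alone cannot determine $M-M^*$ inside the critical window. The two thresholds of any single nonzero entry do determine it, to leading order, in the stated range. We have not optimized the small exponents in these theorems.

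## IV. Outline of the Cavity Approach

### Reduction to a shadow

Let $T'=T\setminus A$ and $K_A=|T'|$. Let the columns of $V$ be an orthonormal basis of $s_{T'}^\perp\subset\mathbb R^{T'}$. A vector $g=H^{\mathsf T}\mu$ has $g_{T'}$ parallel to $s_{T'}$ exactly when $\mu$ is orthogonal to the columns of $H_{T'}V$.

These $\mu$ form a space of dimension $m=M-K_A+1$. Choose an orthonormal basis $O$ of it as a function of $H_{T'}V$, and set

$$h=O^{\mathsf T}H_{T'}s_{T'}/\sqrt{K_A},\qquad J=O^{\mathsf T}H_A,\qquad G=O^{\mathsf T}H_{(T\cup A)^c}.$$

These arrays are independent and standard Gaussian. The matrix $G$ is $m\times n$, with $n\asymp N$ and $m/n$ bounded away from $0$ and $1$. We call such dimensions *proportional*.

Define a polytope and its shadow by

$$\Lambda=\{\lambda:\|G^{\mathsf T}\lambda\|_\infty\le1\},\qquad \mathcal D_A=\{(h\cdot\lambda,\,J^{\mathsf T}\lambda):\lambda\in\Lambda\}\subset\mathbb R^{1+k}.$$

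For $\mu=O\lambda$ we have $g_{T'}=(h\cdot\lambda)s_{T'}/\sqrt{K_A}$ and $g_A=J^{\mathsf T}\lambda$. Hence (2) becomes

$$\mathcal Y_A=I_A-\mathcal L_A,\qquad \mathcal L_A=\{y:(\sqrt{K_A},y)\in\mathcal D_A\}. \tag{9}$$

The extent of the shadow along the first axis is

$$R=\max_{\lambda\in\Lambda}h\cdot\lambda=\min\{\|z\|_1:Gz=h\}. \tag{10}$$

From now on, $\lambda$ and $z$ denote the almost surely unique optimizers. We write $R_A$ when the set $A$ matters. For $A=\emptyset$ we have $R_\emptyset=\beta\sqrt K$, so $S=R_\emptyset^2-K$.

### Properties of the reduced problem

Put $\delta=N^{-2/5}$. The first proposition is a standard application of Gaussian comparison.

**Proposition A.** *Let $m,n$ be proportional. Define $\tau$ by $2\Phi(\tau)=m/n$, and put $R_*^2=2n[\phi(\tau)/\tau-\Phi(\tau)]$. For each fixed $C_0$, the following hold w.o.p.*

1. *$\Lambda$ has radius $O(1)$, and $|w|=O(\|w\|_1/\sqrt N)$ whenever $Gw\in\mathbb Rh$.*
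2. *$R=R_*(1+O(\delta))$ and $R^2(1+|z|^2)/m=\tau^{-2}+O(\delta^{1/2})$.*
3. *If $Gz'=h$ and $\|z'\|_1\le(1+C_0\delta)R$, then $|z'-z|=O(\delta^{1/4})$. If $\lambda'\in\Lambda$ and $h\cdot\lambda'\ge(1-C_0\delta)R$, then $|\lambda'-\lambda|=O(\delta^{1/4})$.*

The second proposition replaces the susceptibility expansion of [1]. It serves for both cavity steps.

**Proposition B.** *Let $\mathcal K\subset\mathbb R^d$, $d\asymp N$, be a random polytope symmetric about the origin. Let $v\in\mathbb R^d$ and $J\in\mathbb R^{d\times k}$ be standard Gaussian, with $\mathcal K,v,J$ independent. Let $w$ maximize $v\cdot w$ on $\mathcal K$, with value $r$. Assume that, for each fixed $C_0$, w.o.p.:*

- *$\mathcal K$ has radius $O(1)$ and $r\asymp\sqrt N$;*
- *every $w'\in\mathcal K$ with $v\cdot w'\ge(1-C_0\delta)r$ satisfies $|w'-w|=O(\delta^{1/4})$.*

*Let $\mathcal D=\{(v\cdot w',J^{\mathsf T}w'):w'\in\mathcal K\}$, let $F$ be its support function, and put $\gamma=J^{\mathsf T}w$. Then $|\gamma|\prec1$ and, uniformly in unit vectors $\omega,\omega'$,*
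$$|F(\omega)-F(\omega')|\prec|\omega-\omega'|+N^{-9}. \tag{11}$$
*Uniformly in $|y|\le N^{1/60}$, the point $(0,y)$ is w.o.p. interior to $\mathcal D$, and $X(y)=\max\{x:(x,y)\in\mathcal D\}$ satisfies*
$$X(y)^2+|y-\gamma|^2=r^2+O_\prec(N^{-3/50}). \tag{12}$$

By Proposition A, this applies to $\mathcal K=\Lambda$ and $v=h$. The cavity fields in Theorem 3 are then $\gamma=J^{\mathsf T}\lambda$. The third proposition describes the whole boundary of this shadow.

**Proposition C.** *Let $F$ be the support function of $\mathcal D_A$, let $e_0$ be the first coordinate vector, and suppose $m/n\to2\Phi(\tau)\in(0,1)$. Then*
$$F(\omega)-F(e_0)\Longrightarrow\mathcal G(\omega)-\mathcal G(e_0)$$
*in the space of continuous functions on the unit sphere of $\mathbb R^{1+k}$. Here $\mathcal G$ is the centered Gaussian field with covariance $\mathcal C(\omega\cdot\omega')$.*

### Removing variable nodes

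We first relate the cavity system to the margin of the full system. Let $I_A(b)$ be $I_A$ with each $s_a$ replaced by $bs_a$. By Proposition A, $\beta\asymp1$ w.o.p.

For bounded $b>0$, the definition of $\beta$ says that $b\le\beta$ if and only if
$$b\sqrt{K_A}\le\max_{y\in I_A(b)}X(y).$$
Both sides are continuous in $b$, so they are equal at $b=\beta$. Equation (12) now gives

$$R_A^2-K_A=\frac{K_A}{K}\,S+\operatorname{dist}(\gamma,I_A(\beta))^2+O_\prec(N^{-3/50}). \tag{13}$$

In particular, $R_A^2-K_A=S+O_\prec(1)$.

*Proof of Theorem 1.* The formula for $S$ is Proposition A(2) with $A=\emptyset$.

Take $A=\{a\}$ and $L=N^{\epsilon/2}$. Since $F(\pm e_0)=R_A$, Eq. (11) gives, w.o.p.,
$$|F(\omega)-R_A|\le L|\omega_1|+N^{-8}$$
for every unit vector $\omega=(\omega_0,\omega_1)$. Let $\mathbb B$ be the unit disc and $\mathbb I=\{0\}\times[-L,L]$. In terms of sets, this inequality says

$$\mathcal D_A\subset(R_A+N^{-8})\mathbb B+\mathbb I,\qquad (R_A-N^{-8})\mathbb B\subset\mathcal D_A+\mathbb I.$$

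Slice both inclusions at abscissa $\sqrt{K_A}$. The interval $\mathcal L_A$ is nonempty because $S\ge0$. Its endpoints are therefore within $L+3$ of $\pm(R_A^2-K_A)_+^{1/2}$. By (13), this square root is $\sqrt S+O_\prec(1)$. Equation (9) finishes the proof. ∎

*Proof of Theorem 2.* Put $x=\sqrt{K_A}$ and $r=R_A$. Then $r^2-x^2=S+O_\prec(1)\asymp N$, and $x^2/r^2\to\kappa$ in probability. By duality, the support function of $\mathcal L_A$ at a unit vector $\nu$ is

$$\min_{t\in\mathbb R}\big[F(t,\nu)-tx\big]=\min_{t\in\mathbb R}\Big[r\sqrt{1+t^2}-tx+\sqrt{1+t^2}\,\big(F(\omega_t)-r\big)\Big],$$

where $\omega_t=(t,\nu)/\sqrt{1+t^2}$.

The first two terms have minimum $\sqrt{r^2-x^2}$, attained at $t_0=x/\sqrt{r^2-x^2}$. For $|t-t_0|\le1$ they exceed this minimum by at least $c\sqrt N(t-t_0)^2$. By (11), the third term differs from its value at $t_0$ by $O_\prec(|t-t_0|+N^{-9})$. The whole function is convex. Its minimum is therefore its value at $t_0$, up to $O_\prec(N^{-1/2})$.

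By (9), the support function of $\mathcal Y_A$ is thus, uniformly in $\nu$,

$$Y(\nu)=\sqrt S+\ell_A(\nu)+\frac{r}{\sqrt{r^2-x^2}}\Big[F\Big(\frac xr,-\frac{\sqrt{r^2-x^2}}r\,\nu\Big)-r\Big]+O_\prec(N^{-1/2}). \tag{14}$$

The threshold is the minimum of $Y(\nu')/(\nu\cdot\nu')$ over unit vectors $\nu'$ with $\nu\cdot\nu'>0$. We have
$$\frac1{\nu\cdot\nu'}\ge1+\tfrac12|\nu-\nu'|^2,\qquad Y\asymp\sqrt N,\qquad |Y(\nu)-Y(\nu')|\prec|\nu-\nu'|+N^{-1/2}.$$
It follows that $f_A(\nu)=Y(\nu)+O_\prec(N^{-1/2})$.

Proposition C and (14) now give convergence to
$$Z(\nu)=(1-\kappa)^{-1/2}\big[\mathcal G(\sqrt\kappa,-\sqrt{1-\kappa}\,\nu)-\mathcal G(e_0)\big],$$
whose covariance is (6). ∎

*Proof of Theorem 3.* Here $\beta=1+O(N^{-49/50})$. In (13) we may therefore replace $K_A/K$ by $1$ and $I_A(\beta)$ by $I_A$.

A point $y$ with $|y|\le N^{1/60}$ lies in $\mathcal L_A$ exactly when $X(y)^2\ge K_A$. By (12) and (13), this condition reads
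$$|y-\gamma|^2\le S+\operatorname{dist}(\gamma,I_A)^2+O_\prec(N^{-3/50}).$$
It fails on the sphere $|y|=N^{1/60}$. The set $\mathcal L_A$ is convex, and it meets $I_A$ because $S\ge0$. Hence it lies inside that sphere, and (9) gives (7).

For $A=\{a\}$ with $a\in T$, we have $Q(f)=f^2+2(\gamma-s_a)f$. For $c\ge0$, the set $\{Q\le c\}$ is an interval containing $0$ whose endpoints have product $-c$. The outer inclusion in (7) gives the upper bound in (8). The inner inclusion gives the lower bound when $S\ge N^{-1/20}$, and otherwise that bound is trivial. ∎

### Removing a constraint node

Take $A=\emptyset$. After padding with zeros, the spaces spanned by $O$ are nested as $M$ grows. Choosing nested bases makes the pairs $(h,G)$ the initial rows of one Gaussian array.

Compare (10) with the problem that has one more row $(h_+,G_+)$ and value $R_+\ge R$. The normalized residual
$$\xi=\frac{h_+-G_+\cdot z}{\sqrt{1+|z|^2}}$$
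is standard normal and independent of the earlier rows.

Apply Proposition B with

$$\mathcal K=\{|h|u:\ \|u\|_1\le1,\ Gu\in\mathbb Rh\},\qquad v=G^{\mathsf T}h/|h|,\qquad J=G_+.$$

The set $\mathcal K$ depends only on $h$ and on the components of the columns of $G$ orthogonal to $h$. The required independence follows.

If $Gu\in\mathbb Rh$ and $v\cdot u>0$, then $z'=|h|u/(v\cdot u)$ solves $Gz'=h$. Hence $r=|h|^2/R$ and $w=|h|z/R$. The remaining hypotheses follow from Proposition A.

The enlarged system has a solution of norm at most $t$ exactly when $(|h|^2,|h|h_+)/t\in\mathcal D$. For $t=R_+$, this point lies on the boundary of $\mathcal D$, with positive abscissa and ordinate $O_\prec(1)$. Equation (12) gives

$$\frac{|h|^4}{R^2}-\frac{|h|^4}{R_+^2}=|h|^2\Big(\frac{h_+}{R_+}-\frac{G_+\cdot z}{R}\Big)^2+O_\prec(N^{-3/50}).$$

The right side is $O_\prec(1)$, so $R_+/R=1+O_\prec(1/N)$. Substituting this back,
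$$R_+^2-R^2=\frac{R^2}{|h|^2}(h_+-G_+\cdot z)^2+O_\prec(N^{-3/50}).$$
Now use $|h|^2=m+O_\prec(\sqrt N)$ and Proposition A(2). With $\tau_M$ the value of $\tau$ in that proposition,

$$S_{M+1}-S_M=\tau_M^{-2}\,\xi_{M+1}^2+O_\prec(N^{-3/50}), \tag{15}$$

where the $\xi_M$ are independent standard normals.

*Proof of Theorem 4.* Choose $\epsilon<1/100$ with $\rho+2\epsilon<\alpha_c<1-2\epsilon$. Recovery is monotone in $M$, so Theorem 1 gives $M^*/N\to\alpha_c$. Hence $\tau_M\to\tau_c$ uniformly on the range considered.

With probability tending to one, every $\xi_M^2$ is at most $3\log N$. Then (15) gives
$$0\le S_{M^*}\le S_{M^*}-S_{M^*-1}=O(\log N).$$
By Bernstein's inequality and a union bound, the $\xi_M^2$ have average $1+o(1)$ on every interval of length at least $\log^2N$, again with probability tending to one. Summing (15) gives $\tau_c^2S_M/(M-M^*)\to1$ uniformly.

Finally, $f_a^+f_a^-/S_M\to1$. This follows from (8) when $S_M\le N^{1/50}$, and from Theorem 1 otherwise. ∎

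## V. Afterword

The susceptibility measures the softness of the solution in the error-prone phase. The yield threshold is its counterpart in the recovery phase. Once recovery has succeeded, it can be computed from $H$ and the reconstructed signal by linear programming.

Both cavity steps come from the local sphere equation (12). Its quadratic term plays the part of the Onsager reaction in [1]. We obtain it from homogeneity and the stability of near-optimizers, without differentiating the solution.

Our proofs use rotational invariance throughout. They do not cover non-Gaussian matrices, noisy measurements, sublinear sparsity, or forces on a growing number of nodes. It would be interesting to know whether (8) holds for structured sensing matrices.

## Appendix A: Mean Field Values and Stability

We prove Proposition A. Deducing stability from a localized Gaussian width follows the ideas of [15]. We use three known facts.

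1. W.o.p., $|h|$ and all singular values of $G$ are of order $\sqrt N$.

2. *Kashin's theorem* [16]. A uniformly random subspace of $\mathbb R^n$ with codimension at least $\epsilon n$ satisfies, with probability at least $1-e^{-cn}$, the bound $\sqrt n\,|w|\le C(\epsilon)\|w\|_1$ for all its vectors.

3. *The convex Gaussian min-max theorem* [9,10], applied to $\min_{z\in\mathcal Z}|Gz-h|$. Let $\mathcal A=\{z:Gz=h\}$ and let $\mathcal Z$ be compact. For independent standard Gaussians $\zeta\in\mathbb R^m$, $\xi\in\mathbb R^n$ and $\xi_0\in\mathbb R$, let $E$ be the event
$$\max_{z\in\mathcal Z}\big(\xi\cdot z+\xi_0-|\zeta|\sqrt{1+|z|^2}\big)\ge0.$$
Then $\mathbb P(\mathcal A\cap\mathcal Z\ne\emptyset)\le2\mathbb P(E)$. If $\mathcal Z$ is convex, then also $\mathbb P(\mathcal A\cap\mathcal Z=\emptyset)\le2\mathbb P(E^c)$.

Part (1) follows from the first two facts, since $|G^{\mathsf T}\lambda'|\le\sqrt n$ on $\Lambda$.

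**Stability for two norms.** In this step, $\|\cdot\|$ is either $\|\cdot\|_1$ or $n\|\cdot\|_\infty$, and $R$ is its minimum on $\mathcal A$. W.o.p., every $z'\in\mathcal A$ satisfies $c\le|z'|\le C\|z'\|/\sqrt N$.

Also $R\le C\sqrt N$. For the first norm, use the solution of least Euclidean length. For the second, use $R=\max\{h\cdot\lambda':\|G^{\mathsf T}\lambda'\|_1\le n\}$ and Kashin's theorem on the row space.

Define
$$W(r,l)=\mathbb E\max\{\xi\cdot z':\|z'\|\le r,\ |z'|\le l\},\qquad \Theta(r,l)=\frac{W(r,l)}{\sqrt m}-\sqrt{1+l^2}.$$
The function $W$ is nondecreasing, concave, homogeneous of degree one, and at most $l\sqrt n$. Restrict $(r/\sqrt N,l)$ to a sufficiently large fixed compact box in $(0,\infty)^2$. There $\Theta$ is Lipschitz in these coordinates and strongly concave in $l$.

By Gaussian concentration, the maximum defining $W$ equals $W+O_\prec(1)$, and $|\zeta|=\sqrt m+O_\prec(1)$. Take a grid of mesh $\delta$ in the box. Since $\delta\sqrt m\asymp N^{1/10}$, the third fact shows that, w.o.p., at every grid point:

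- if $\Theta\le-2\delta$, then $\mathcal A$ misses $\{\|z'\|\le r,\ l-\delta\le|z'|\le l\}$;
- if $\Theta\ge\delta$, then $\mathcal A$ meets $\{\|z'\|\le r,\ |z'|\le l\}$.

Call $z'\in\mathcal A$ a near-minimizer if $\|z'\|\le(1+C_0\delta)R$. Rounding to the grid gives

$$\Theta(R,|z'|)\ge-C\delta\ \text{ for every near-minimizer},\qquad \Theta(R,l)\le C\delta\ \text{ for every } l \text{ in the box}. \tag{A1}$$

By strong concavity, the lengths of any two near-minimizers differ by $O(\delta^{1/2})$. Their midpoint is also a near-minimizer. The parallelogram law then bounds their distance by $O(\delta^{1/4})$. For the $\ell_1$ norm, this proves the first half of part (3).

**The dual problem.** The affine space $\mathcal A'=\{G^{\mathsf T}\lambda':h\cdot\lambda'=1\}$ has dimension $m-1$ and a rotation-invariant law. Rescale it to have distance one from the origin. It then has the same law as the similarly rescaled space $\mathcal A$ with $n-m+1$ equations.

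By the previous step, its $\ell_\infty$ near-minimizers form a set of diameter $O(\delta^{1/4})\operatorname{dist}(0,\mathcal A')$. With $R$ again as in (10), the minimum of $\|\cdot\|_\infty$ on $\mathcal A'$ is $1/R$. Hence $\operatorname{dist}(0,\mathcal A')\le\sqrt n/R=O(1)$.

For $\lambda'$ as in part (3), the point $G^{\mathsf T}\lambda'/(h\cdot\lambda')$ is such a near-minimizer, with $2C_0$ in place of $C_0$. Therefore
$$\Big|\frac{\lambda'}{h\cdot\lambda'}-\frac\lambda R\Big|=O(\delta^{1/4}/\sqrt N).$$
Multiplying by $R$ completes part (3).

**The values.** Return to the $\ell_1$ norm. Let $\eta_t$ be soft thresholding at level $t$, and put
$$e(t)=\mathbb E\,\eta_t(\xi_1)^2=2[(1+t^2)\Phi(t)-t\phi(t)].$$
By duality, the maximum defining $W$ equals $\min_{t\ge0}[tr+l|\eta_t(\xi)|]$. Gaussian concentration and a grid in $t$ give $|\eta_t(\xi)|=\sqrt{ne(t)}+O_\prec(1)$, uniformly in $t$. Hence

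$$W(r,l)=\min_{t\ge0}\big[tr+l\sqrt{ne(t)}\big]+O(\delta\sqrt N). \tag{A2}$$

Direct calculation gives $m-ne(\tau)=\tau^2R_*^2$ and $ne'(\tau)=-2\tau R_*^2$. Put $l_*=\sqrt{ne(\tau)}/(\tau R_*)$, so that
$$1+l_*^2=\frac{m}{\tau^2R_*^2}.$$
The function $\sqrt{1+l^2}-l\sqrt{ne(\tau)/m}$ is strongly convex on the box. Its minimum is $\tau R_*/\sqrt m$, attained at $l_*$. Taking $t=\tau$ in (A2) and using (A1) gives

$$\tau(R-R_*)/\sqrt m\ge c(|z|-l_*)^2-C\delta. \tag{A3}$$

At $(r,l)=(R_*,l_*)$, the convex function of $t$ in (A2) is stationary at $\tau$. Thus $\Theta(R_*,l_*)=O(\delta)$. If $R=(1+x)R_*$ with $x>0$, homogeneity gives

$$\Theta(R,(1+x)l_*)=(1+x)\sqrt{1+l_*^2}-\sqrt{1+(1+x)^2l_*^2}+O(\delta)\ge cx-C\delta.$$

By (A1), $x=O(\delta)$. Together with (A3), this gives $R=R_*(1+O(\delta))$ and $|z|=l_*+O(\delta^{1/2})$. Part (2) follows. ∎

## Appendix B: A Cavity Expansion Without a Hessian

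Inequality (B1) below is the rotation argument of Maurey and Pisier [17]. Inequality (B2) refines it by one order. In this appendix, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Lemma.** *Let $U:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz. Let $v,a$ be independent standard Gaussian vectors, and put $v_\theta=v\cos\theta+a\sin\theta$. For $p\ge2$, $\theta\ge0$ and $0<\psi\le1$, set $\Delta=\big\||\nabla U(v_\psi)-\nabla U(v)|\big\|_p$. Then*

$$\|U(v_\theta)-U(v)\|_p\le C_p\,\theta\,\big\||\nabla U(v)|\big\|_p, \tag{B1}$$

$$\|U(v_\theta)-U(v)-\theta\,a\cdot\nabla U(v)\|_p\le C_p\,\theta\,\big(\Delta+L\psi^2+L\theta/\psi\big). \tag{B2}$$

*Proof.* For each $t$, the vectors $v_t$ and $\dot v_t$ are independent standard Gaussians. Integrating $\nabla U(v_t)\cdot\dot v_t$ over $[0,\theta]$ gives (B1).

Let $b$ be a further independent standard Gaussian vector, and put $\bar U(x)=\mathbb E_bU(x')$ with $x'=x\cos\psi+b\sin\psi$. Differentiation and Gaussian integration by parts give

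$$\nabla\bar U(x)=\cos\psi\;\mathbb E_b\nabla U(x'),\qquad \nabla^2\bar U(x)=\frac{\cos^2\psi}{\sin\psi}\,\mathbb E_b\big[\nabla U(x')\,b^{\mathsf T}\big].$$

By Jensen's inequality, $\big\||\nabla(U-\bar U)(v)|\big\|_p\le\Delta+L\psi^2$. By (B1) and the independence of $a$ and $v$, the function $U-\bar U$ therefore contributes at most $C_p\theta(\Delta+L\psi^2)$ to (B2).

For $\bar U$, with all derivatives evaluated at $v_t$,

$$\frac{d^2}{dt^2}\bar U(v_t)=\big[\dot v_t^{\mathsf T}\nabla^2\bar U\,\dot v_t-\operatorname{tr}\nabla^2\bar U\big]+\big[\operatorname{tr}\nabla^2\bar U-v_t\cdot\nabla\bar U\big].$$

Bessel's inequality bounds the Hilbert–Schmidt norm of $\nabla^2\bar U$ by $L/\sin\psi$. Given $v_t$, the first bracket is a centered Gaussian quadratic form. Its $L^p$ norm is thus at most $C_pL/\psi$.

The second bracket equals
$$\cot\psi\;\mathbb E_b\big[\nabla U(v_t\cos\psi+b\sin\psi)\cdot(b\cos\psi-v_t\sin\psi)\big].$$
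The two Gaussian vectors appearing here are independent. So this bracket also has $L^p$ norm at most $C_pL/\psi$. Taylor's formula gives (B2). ∎

*Proof of Proposition B.* Given $w$, the vector $\gamma$ is Gaussian with covariance $|w|^2I$. Hence $|\gamma|\prec1$.

Condition on $\mathcal K$, on the event that its radius is at most a constant $L$. Its support function $U$ is $L$-Lipschitz, its gradient is the maximizer, and $F(\omega)=U([v,J]\omega)$. By rotational invariance, (B1) gives

$$\|F(\omega)-F(\omega')\|_p\le C_pL|\omega-\omega'|. \tag{B3}$$

Apply Markov's inequality, with $p$ arbitrarily large, on a grid of mesh $N^{-10}$. Since $F$ is w.o.p. $O(\sqrt N)$-Lipschitz, this proves (11). It follows that $\mathcal D$ contains the ball of radius $r/2$ w.o.p.

Next take $\psi=\delta$ and $a=J\nu$, with $\nu$ a unit vector. W.o.p., $|v_\delta-v|=O(\delta\sqrt N)$. The maximizer $w'$ for $v_\delta$ then satisfies
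$$v\cdot w'\ge r-2L|v_\delta-v|\ge(1-C_0\delta)r.$$
By hypothesis, $|w'-w|=O(\delta^{1/4})$. Averaging over $\mathcal K$ gives $\mathbb E\Delta^p=O(\delta^{p/4})$.

Put $\mu_0=N^{-1/2+1/50}$. For $\theta\le\mu_0$, the error in (B2) is $O_\prec(\mu_0\delta^{1/4}+\mu_0^2/\delta)=O_\prec(N^{-14/25})$. Write $\mu=\nu\tan\theta$, so that $F(1,\mu)=\sqrt{1+|\mu|^2}\,U(v_\theta)$. Using a grid again, we obtain, uniformly in $|\mu|\le\mu_0$,

$$F(1,\mu)=r+\mu\cdot\gamma+\tfrac12r|\mu|^2+O_\prec(N^{-14/25}). \tag{B4}$$

By duality, $X(y)=\min_\mu[F(1,\mu)-\mu\cdot y]$. For $|y|\le N^{1/60}$, the quadratic approximation to this function is minimized at $(y-\gamma)/r$, whose length is $o(\mu_0)$. On the sphere $|\mu|=\mu_0$, the approximation exceeds its minimum by order $r\mu_0^2\gg N^{-14/25}$. By convexity, the true minimum lies inside this sphere. Hence
$$X(y)=r-\frac{|y-\gamma|^2}{2r}+O_\prec(N^{-14/25}).$$
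Squaring gives (12). ∎

## Appendix C: Overlaps and Gaussian Fluctuations

We first compute the overlap of two dual solutions that share the matrix $G$.

**Lemma.** *Suppose $m/n\to2\Phi(\tau)\in(0,1)$. Let $h'=\varrho h+\sqrt{1-\varrho^2}\,h''$, where $\varrho\in[-1,1]$ and $h''$ is an independent standard Gaussian vector. Let $\lambda,\lambda'$ be the maximizers in (10) for $h,h'$. Then $\lambda\cdot\lambda'\to q(\varrho)/\tau^2$ in probability.*

*Proof.* Put $g=G^{\mathsf T}\lambda$ and $g'=G^{\mathsf T}\lambda'$. Let $\Sigma$ be the Gram matrix of $\lambda,\lambda'$. Write $[x]$ for the projection of $x$ onto $[-1,1]$, and set
$$\Psi(\Sigma)=\mathbb E\big([\gamma][\gamma']\big),\qquad(\gamma,\gamma')\sim\mathcal N(0,\Sigma).$$
The function $\Psi$ is bounded and continuous.

*Removing a column.* Delete the first column $G_1$, and mark the resulting quantities with a tilde. Apply Proposition B to $\tilde\Lambda$ with $J=G_1$. The number $g_1$ maximizes $X$ on $[-1,1]$, with value $R$. By (12),
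$$g_1=[G_1\cdot\tilde\lambda]+o(1),\qquad R^2=\tilde R^2+O_\prec(1).$$
The second relation and Proposition A(3) give $|\lambda-\tilde\lambda|=o(1)$ w.o.p. The same statements hold for the primed quantities.

Let $D=g\cdot g'/n-\Psi(\Sigma)$, and let $\tilde D$ be its counterpart in the smaller system. Both are bounded by $2$. Since $G$ has operator norm $O(\sqrt N)$, we have $D-\tilde D\to0$ in probability. By exchangeability of the columns,

$$\begin{aligned}\mathbb ED^2&=\mathbb E\big\{(g_1g_1'-\Psi(\Sigma))\,D\big\}\\&=\mathbb E\big\{\big([G_1\cdot\tilde\lambda][G_1\cdot\tilde\lambda']-\Psi(\tilde\Sigma)\big)\tilde D\big\}+o(1).\end{aligned}$$

The last expectation vanishes, because $G_1$ is independent of the smaller system. Hence

$$g\cdot g'/n=\Psi(\Sigma)+o_{\mathbb P}(1). \tag{C1}$$

*Closing the equation.* Let $\bar G=[h,h'',G]$, with polar decomposition $\bar G=\mathcal W^{1/2}P$. The Wishart matrix $\mathcal W$ is independent of $P$.

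The vectors $\bar g=\bar G^{\mathsf T}\lambda$ and $\bar g'=\bar G^{\mathsf T}\lambda'$ solve linear programs over the row space of $\bar G$. They are therefore functions of $P$. Moreover, $\lambda=\mathcal W^{-1/2}P\bar g$, and likewise for $\lambda'$.

For a fixed vector $u\ne0$, the ratio $|u|^2/(u^{\mathsf T}\mathcal W^{-1}u)$ is chi-squared with $n-m+3$ degrees of freedom. Polarization gives
$$(n-m)\,\lambda\cdot\lambda'=\bar g\cdot\bar g'+o_{\mathbb P}(N).$$

The first two coordinates of $\bar g$ are $(R_*,0)+o_{\mathbb P}(\sqrt N)$, because $h''$ is independent of $\lambda$. By rotation, those of $\bar g'$ are $R_*(\varrho,\sqrt{1-\varrho^2})+o_{\mathbb P}(\sqrt N)$. With (C1), this gives

$$(1-2\Phi(\tau))\,\lambda\cdot\lambda'=\varrho R_*^2/n+\Psi(\Sigma)+o_{\mathbb P}(1). \tag{C2}$$

*Solving it.* First take $\varrho=1$. Put $t=1/|\lambda|$, which is of order one by Proposition A. For a standard normal $\xi$, Eq. (C2) reads
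$$1-2\Phi(\tau)=t^2R_*^2/n+\mathbb E\min(\xi^2,t^2)+o_{\mathbb P}(1).$$
In the limit, the right side is strictly increasing in $t$ and equals the left side at $t=\tau$. Hence $|\lambda|\to1/\tau$, and the same holds for $|\lambda'|$.

For general $\varrho$, let $\hat q=\lambda\cdot\lambda'/(|\lambda||\lambda'|)$. Differentiating $\Psi$ with respect to the correlation, by Gaussian integration by parts, gives
$$\tau^2\Psi(\Sigma)=\int_0^{\hat q}\big(1-2\Phi(\tau)-p(u)\big)\,du+o_{\mathbb P}(1).$$
Equation (C2) becomes
$$\int_0^{\hat q}p(u)\,du=\varrho\,\tau^2R_*^2/n+o_{\mathbb P}(1).$$
The case $\varrho=1$ identifies the limit of $\tau^2R_*^2/n$ as $\int_0^1p$. By (5), $\hat q\to q(\varrho)$. ∎

We now pass from overlaps to a central limit theorem. The method is that of Chatterjee and of Nourdin and Peccati [18]. Chen, Dey and Panchenko used it for spin glass free energies [19].

*Proof of Proposition C.* Condition on the event that $\Lambda$ has radius at most a large constant. This event depends only on $G$ and has probability tending to one.

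Let $B=[h,J]$. The conditional mean $\bar F=\mathbb E[F(\omega)\mid G]$ is the same for every unit vector $\omega$. For fixed unit vectors $\omega_i$ and real numbers $c_i$, put
$$X=\sum_ic_i\big(F(\omega_i)-\bar F\big).$$
Write $\lambda(x)$ for the maximizer of $x\cdot\lambda$ on $\Lambda$. Then $\nabla_BX=\sum_ic_i\lambda(B\omega_i)\omega_i^{\mathsf T}$.

Let $B^t=tB+\sqrt{1-t^2}B'$, with $B'$ an independent copy of $B$. The Gaussian covariance identity gives
$$\mathbb E[Xe^{iuX}]=iu\,\mathbb E[\Gamma e^{iuX}],$$
where
$$\Gamma=\sum_{i,j}c_ic_j\,(\omega_i\cdot\omega_j)\int_0^1\lambda(B\omega_i)\cdot\lambda(B^t\omega_j)\,dt.$$

The vectors $B\omega_i$ and $B^t\omega_j$ have correlation $t\,\omega_i\cdot\omega_j$. By the lemma and bounded convergence, $\Gamma$ tends in $L^1$ to
$$\Gamma_\infty=\sum_{i,j}c_ic_j\,\mathcal C(\omega_i\cdot\omega_j).$$
The characteristic function $\chi$ of $X$ therefore satisfies $\chi'(u)=-u\Gamma_\infty\chi(u)+o(1)$, locally uniformly in $u$. Hence $X\Rightarrow\mathcal N(0,\Gamma_\infty)$.

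This proves convergence of the finite-dimensional distributions of $F-\bar F$. Tightness follows from (B3) with $p>k$ and Kolmogorov's criterion. Subtracting the value at $e_0$ completes the proof. ∎

## References

[1] M. Ramezanali, P. P. Mitra and A. M. Sengupta, *The cavity method for analysis of large-scale penalized regression*, arXiv:1501.03194.

[2] M. Ramezanali, P. P. Mitra and A. M. Sengupta, *Critical behavior and universality classes for an algorithmic phase transition in sparse reconstruction*, arXiv:1509.08995.

[3] D. L. Donoho, Discrete Comput. Geom. **35** (2006); D. L. Donoho and J. Tanner, J. Amer. Math. Soc. **22** (2009).

[4] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge*, arXiv:1303.6672.

[5] L. Goldstein, I. Nourdin and G. Peccati, *Gaussian phase transitions and conic intrinsic volumes*, arXiv:1411.6265.

[6] V. D. Milman, Funct. Anal. Appl. **5** (1971).

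[7] Y. Li and Y. Wei, *Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent*, arXiv:2110.09502.

[8] G. Kur and R. Pathak, *Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity*, arXiv:2607.07694.

[9] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. **1317** (1988).

[10] C. Thrampoulidis, S. Oymak and B. Hassibi, *The Gaussian min-max theorem in the presence of convexity*, arXiv:1408.4837; M. Stojnic, arXiv:1303.7291.

[11] G. Paouris, P. Pivovarov and J. Zinn, *A central limit theorem for projections of the cube*, Probab. Theory Relat. Fields **159** (2014).

[12] N. El Karoui, Probab. Theory Relat. Fields **170** (2018).

[13] J.-J. Fuchs, IEEE Trans. Inform. Theory **50** (2004).

[14] D. Malioutov, S. Sanghavi and A. Willsky, *Sequential compressed sensing*, arXiv:1003.0219.

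[15] S. Chatterjee, Ann. Statist. **42** (2014); L. Miolane and A. Montanari, Ann. Statist. **49** (2021).

[16] B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977).

[17] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206** (1986).

[18] S. Chatterjee, Probab. Theory Relat. Fields **143** (2009); I. Nourdin and G. Peccati, Probab. Theory Relat. Fields **145** (2009).

[19] W.-K. Chen, P. Dey and D. Panchenko, Probab. Theory Relat. Fields **168** (2017).
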